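# How Many Labels Can a Network with Frozen Gates Memorize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-phase training procedure of Kawaguchi, Kaelbling and Bengio freezes the activation patterns of a ReLU network and then continues to train its weights. We determine the largest VC dimension that the second phase can have. For networks with $W$ weights, arbitrary skip connections and layers of at least logarithmic width, it is $\Theta(W(1+H))$, where $H$ is an entropy computed from the graph of the network. For wide networks with large $H$, it is $(1+o(1))WH$. Thus a weight stores about $\log_2 L$ labels in a plain network of depth $L$, but only a bounded number in a densely connected one. We also find the leading constant at every width of at least three when the gates are unrestricted, and for tensor trains, where the logarithmic factor in the known upper bound turns out to be necessary.

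## 1 Introduction

The ability of neural networks to fit random labels (Zhang et al., 2017) has made their capacity a central object in the study of generalization. A ReLU network has two sources of capacity. Its weights decide which units are active on an input, and they decide what the active units compute. When both vary, networks with $W$ weights and depth $L$ have VC dimension $O(WL\log W)$, and this is nearly attained (Bartlett et al., 2019).

Kawaguchi et al. (2017) separated the two sources. Their procedure learns the activation patterns, or *gates*, on part of the data. It then freezes them and trains an untied copy of the weights. They analyzed this *freeze phase* as a linear model with one coefficient per path. Their implementation, however, keeps each coefficient equal to the product of the weights on its path. The trained model therefore has exponentially many features but only $W$ parameters, and neither number is its capacity in general.

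Section 3 shows that the capacity is governed by an entropy of the architecture. Roughly, a weight that spans a fraction $\Delta$ of the depth stores $\log_2(1/\Delta)$ labels. The upper bound holds for all gates. The lower bound uses gates produced by a ReLU network of the same architecture, as the procedure requires. Section 4 treats narrow networks and tensor trains. Complete proofs are in the appendix.

## 2 Background

Logarithms are to base two. The letter $C$ and all implied constants are absolute.

An *architecture* is a directed acyclic graph whose nodes are layers of units. It has one input layer and one output layer, the latter with a single unit. Every layer lies on a path from the input to the output. An arc $A\to A'$ carries a separate weight for each pair of a unit of $A$ and a unit of $A'$. There are no biases. Let $W$ be the number of weights.

A *gate pattern* $g$ assigns $0$ or $1$ to each hidden unit. For weights $w\in\mathbb R^W$ and an input $x$, let

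$$
f_w(x,g)=\sum_j \bar x_j\,\bar\sigma_j(g)\,\bar w_j .
$$

Here $j$ ranges over the paths of units from the input to the output. The factor $\bar x_j$ is the input coordinate at which the path starts, $\bar\sigma_j(g)$ is the product of its gates, and $\bar w_j$ is the product of its weights.

Let $g(x,w_\sigma)$ mark the units with positive pre-activation in the ReLU network with weights $w_\sigma$. For binary labels, the hypothesis space of the freeze phase (Kawaguchi et al., 2017, Section 5.3 and Appendix A4) is

$$
\mathcal F_{w_\sigma}=\big\{x\mapsto \mathbb 1[f_w(x,g(x,w_\sigma))>0] : w\in\mathbb R^W\big\}.
$$

Let $V$ be the maximum of its VC dimension over $w_\sigma$. Let $V^*$ be the VC dimension of the classifiers $\mathbb 1[f_w>0]$ on the set of all pairs $(x,g)$, so that $V\le V^*$. The quantity $V^*$ also covers networks whose gates come from a separate mechanism (Fiat et al., 2019; Lakshminarayanan and Singh, 2020; Saxe et al., 2022).

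The *norm-based* approach bounds the generalization gap by a norm of $\bar w$ divided by a margin (Neyshabur et al., 2015; Kawaguchi et al., 2017; Gonon et al., 2024). It places no limit on the number of labels that can be fitted at small margins.

The *parameter-counting* approach uses the fact that $f_w(x,g)$ is a polynomial in $w$ whose degree is at most the depth. The theorem of Warren (1968) then gives $V^*=O(W\log L)$ at depth $L\ge2$, as in Goldberg and Jerrum (1995). Khavari and Rabusseau (2021) proved the corresponding bound for tensor networks. Their lower bounds do not exceed the number of parameters, which leaves the logarithm undecided.

The *dimension* approach counts independent directions. With $U$ hidden units, $\bar w$ has $W-U$ degrees of freedom (Meng et al., 2019). With one hidden layer, nearly $W$ labels can be fitted under random gates (Fiat et al., 2019). To our knowledge, no lower bound superlinear in $W$ was known for frozen gates.

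## 3 Capacity of the freeze phase

These approaches leave a gap that grows with depth, and they do not distinguish between ways of connecting the layers.

**Problem 1.** Determine $V$ as a function of the architecture.

We will see that neither $W$ nor $W\log L$ is the answer in general.

### 3.1 Depth entropy

Place each layer $A$ at a position $\tau_A\in[0,1]$, with the input at $0$, the output at $1$, and positions strictly increasing along arcs. A weight $e$ on the arc $A\to A'$ then has length $\Delta_e=\tau_{A'}-\tau_A$. Define the *depth entropy*

$$
H=\min_\tau\ \frac1W\sum_e\log\frac1{\Delta_e}. \tag{1}
$$

This is a convex program with one variable per hidden layer. The minimum is attained, since every term is nonnegative and diverges as $\Delta_e\to0$.

The quantity itself is known in order theory. It is the graph entropy (Körner, 1973) of the partial order on the weights. Kahn and Kim (1995) used this entropy to study sorting, and Cardinal et al. (2010, 2013) used the interval form (1).

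### 3.2 A tight theory for general architectures

The *depth* of a layer is the length of the longest path to it from the input. Let $N\ge1$ bound the number of hidden units of any one depth, and put

$$
r=4\lceil\log(N+1)\rceil+5 .
$$

**Theorem 1.**

(i) *For every architecture,*
$$
V\le V^*\le W\big(H+\log(H+2)+8\big).
$$

(ii) *If every layer other than the output has at least $n\ge2r$ units, then $V\ge W/8$ and*
$$
V\ge W\big((1-r/n)^2H-C\log(H+2)\big).
$$

*In particular, under the assumption of (ii), $V=\Theta(W(1+H))$. If $H\to\infty$ and $n/r\to\infty$, then $V=(1+o(1))WH$.*

*Proof idea.* For (i), we replace each weight $e$ by a Chebyshev polynomial of degree proportional to $\Delta_e$. All paths then have the same degree, and each sign pattern is repeated many times. Dividing Warren's bound by the number of repetitions produces (1).

For (ii), a few units in each layer turn gates into the binary digits of a number $t$, which is subtracted from a chosen weight. The network multiplies the differences obtained along a path, so its sign is a parity of comparisons. A parity of $B$ comparisons shatters about $B\log B$ points. Finally, the optimality conditions of (1) allow us to group the weights into such parities, with $e$ in a group of size about $1/\Delta_e$. See Appendices A1 and A2. $\square$

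Logarithmic gains from combining simple classifiers have been found before. They were predicted for the parity machine by the replica method (Barkai et al., 1990). They have been proved for unions of concepts (Eisenstat and Angluin, 2007; Csikós et al., 2019) and for boxes on a torus (Gillibert et al., 2022). Theorem 1 identifies how much of this gain each architecture admits.

### 3.3 Consequences for architectures and generalization

**Corollary 2.** *Suppose that the assumption of Theorem 1(ii) holds.*

(i) *For a chain of layers without skip connections, with $W_l$ weights in the $l$-th matrix, $H$ is the Shannon entropy of $(W_l/W)_l$. Hence*
$$
V=\Theta\Big(\sum_l W_l\log\frac{2W}{W_l}\Big).
$$

(ii) *Let the input layer and $L$ hidden layers have width $n$. Connect each hidden layer to the preceding $k\le L$ layers, or to all of them if there are fewer, and connect the output to the last hidden layer. Then $H=\log(L/k)+O(1)$ and*
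$$
V=\Theta\big(n^2kL\log(2L/k)\big).
$$

In (ii), the assumption holds at every depth once $n\ge66$. A plain network, with $k=1$, stores $\Theta(\log L)$ labels per weight. A densely connected network, with $k=L$, stores $\Theta(1)$ labels per weight, although it is just as deep. Most of its weights span a constant fraction of the depth, and a path can contain only a few such weights.

The sample complexity of uniform convergence and that of agnostic learning are both $\Theta((\mathrm{VCdim}+\log(1/\delta))/\epsilon^2)$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Theorem 1 therefore gives a guarantee for two-phase training that involves no norm or margin.

**Corollary 3.** *Let $S'$ consist of $m_\sigma$ i.i.d. examples independent of $w_\sigma$. With probability at least $1-\delta$, the expected and empirical 0–1 risks of every $f\in\mathcal F_{w_\sigma}$ satisfy*
$$
\mathcal R[f]\le\mathcal R_{S'}[f]+C\sqrt{\frac{W(1+H)+\log(1/\delta)}{m_\sigma}} .
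$$
*Under the assumption of Theorem 1(ii), there is a $w_\sigma$ for which every agnostic learner of $\mathcal F_{w_\sigma}$ needs $\Omega(W(1+H)/\epsilon^2)$ examples, for all sufficiently small $\epsilon$ and $\delta$.*

The product form of $\bar w$ matters here. In a plain network of width $n\ge66$, Lemma 7 below gives at least $(n/2)^L$ paths, any one of which can be activated without the others. If the coordinates of $\bar w$ were free, the same gates would give VC dimension at least $(n/2)^L$.

## 4 Exact constants for narrow networks and tensor trains

The construction for Theorem 1 reserves some units in every layer, which costs a constant factor in a narrow network. With unrestricted gates, we can instead reserve a vanishing fraction of the layers.

**Theorem 4.** *Consider a plain network whose input layer and $L$ hidden layers have width $n\ge3$. As $L\to\infty$, uniformly in $n$,*
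$$
V^*=n(n-1)L\,\big(\log L+O(\log\log L)\big).
$$

Up to the output weights, $n(n-1)L$ is the number $W-U$ of degrees of freedom. Each of them therefore stores $(1+o(1))\log L$ labels, even at width three.

The same argument applies to tensor trains. A tensor of order $L$ and mode size $d$ has tensor-train rank at most $n$ if its entries can be written as

$$
T_{i_1\dots i_L}=v^\top A_L^{i_L}\cdots A_1^{i_1}u,\qquad A_l^i\in\mathbb R^{n\times n},\quad u,v\in\mathbb R^n .
$$

Let $V_{\rm TT}$ be the largest size of a set of entries on which such tensors attain every pattern of strict signs.

**Theorem 5.** *As $L\to\infty$, uniformly in $d\ge2$ and $2\le n\le\log^2L$,*
$$
V_{\rm TT}=(d-1)(n^2-1)L\,\big(\log L+O(\log\log L)\big).
$$

The quantity $V_{\rm TT}$ is a lower bound on the pseudo-dimension of tensor-train completion and on the VC dimension of linear classifiers with tensor-train weights. Hence the bound $O(dn^2L\log L)$ of Khavari and Rabusseau (2021) has the correct order in this range, already for $d=n=2$.

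## 5 Discussions and open problems

With frozen gates, depth raises the capacity per weight at most logarithmically, and the depth entropy measures the increase. Our lower bounds do not require very precise trainable weights. Apart from a common scale factor, weight $e$ has at most $\log(1/\Delta_e)+1$ binary places.

The results concern hypothesis spaces. We do not claim that the first phase finds the gates of our construction, or that gradient descent finds every labeling. The inputs that select these gates also have high precision.

**Open Problem 1.** Is the capacity still of order $W(1+H)$ for random gates, or for gates learned from natural data?

Our model also excludes shared weights. A shared weight may occur many times on one path, and it has no single length $\Delta_e$.

**Open Problem 2.** Find the analogue of (1) for convolutional and recurrent networks with frozen gates.

## A Appendix: Proofs

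We use three published results.

- **Warren (1968, Theorem 2).** For $m$ real polynomials of degree at most $D$ in $k\le m$ variables, the set where none vanishes has at most $2(11Dm/k)^k$ connected components.
- **Dilworth (1950).** A finite partial order whose antichains have at most $a$ elements can be partitioned into at most $a$ chains.
- **Erdos (1967), Ballantine (1978).** Every singular real $n\times n$ matrix is a product of $n$ idempotent matrices.

We also use the following implication, for $\mu,h\ge0$:

$$
\mu\le h+\log(\mu+2)+4.5\quad\Longrightarrow\quad\mu\le h+\log(h+2)+8. \tag{A.1}
$$

Indeed, $\log(\mu+2)\le\mu/2+1.1$ gives $\mu+2\le6.6(h+2)$, which we substitute into the hypothesis.

All the logarithmic lower bounds rest on the next lemma. Its last step is a standard device for covering codes (Cohen and Frankl, 1985).

**Lemma 6.** *There is a constant $B_0$ such that, for $B\ge B_0$, the functions*
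$$
\chi_\theta(t)=\prod_{i=1}^B\operatorname{sign}\big(\theta_i+\tfrac12-t_i\big),\qquad \theta,t\in\{0,\dots,B-1\}^B,
$$
*shatter a set of at least $B(\log B-3\log\log B)$ points $t$.*

*Proof.* Put $B'=B-\lceil2\log B\rceil$, $Q=\lfloor B/\log^2B\rfloor$, $j=\lceil B/\log B\rceil$, and

$$
m=\lfloor(B'-j)\log Q\rfloor-B-1=B\big(\log B-2\log\log B-O(1)\big).
$$

First use only $B'$ coordinates. Draw $m$ points and two parameters $\theta,\theta'$ independently and uniformly from $\{0,\dots,Q-1\}^{B'}$. Given $\theta,\theta'$, the two functions agree at a random point with probability $(1+\rho)/2$, where

$$
\rho=\prod_i\big(1-2|\theta_i-\theta_i'|/Q\big).
$$

If $\theta,\theta'$ differ in more than $j$ coordinates, then $|\rho|\le(1-2/Q)^j\le B^{-2}$. They differ in at most $j$ coordinates with probability at most $2^BQ^{-(B'-j)}\le2^{-m-1}$. For large $B$, the probability that the functions agree at all $m$ points is therefore at most

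$$
2^{-m-1}+2^{-m}(1+B^{-2})^m<2^{1-m}.
$$

Fix points for which the conditional probability is below $2^{1-m}$. By the Cauchy–Schwarz inequality, more than half of the patterns in $\{\pm1\}^m$ are attained.

Now add the remaining coordinates one at a time. Let $X$ be the set of missing patterns, with density $\nu$. Choose $v\in\{\pm1\}^m$, and give each point the new coordinate $0$ or $1$ according as its entry of $v$ is $+1$ or $-1$. The new parameter value $1$ leaves a pattern unchanged, and the value $0$ multiplies it coordinatewise by $v$. The new missing set thus lies in $X\cap vX$.

The average density of $X\cap vX$ over $v$ is $\nu^2$, so some $v$ achieves at most this. After $\lceil2\log B\rceil$ rounds, the density is below $2^{-B^2}\le2^{-m}$, and no pattern is missing. $\square$

### A1 Proof of Theorem 1(i)

Bounds that account for unequal degrees of the variables are familiar in real algebraic geometry (see Basu and Rizzie, 2018). A substitution gives the one we need directly.

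Suppose that $m$ pairs $(x_i,g_i)$ are shattered, and choose one weight vector, called a *witness*, for each labeling. Take $R$ so that all witnesses lie in $(-R,R)^W$. Take $\epsilon>0$ below every positive value $f_w(x_i,g_i)$ at a witness. The polynomials $p_i(w)=f_w(x_i,g_i)-\epsilon$ then have distinct patterns of strict signs at the $2^m$ witnesses.

Choose rational positions $\tau$ with common denominator $D$, and let $k_e=D\Delta_e$. These positive integers sum to $D$ along every path from the input to the output. Substitute

$$
w_e=R\,T_{k_e}(y_e),
$$

where $T_k$ is the Chebyshev polynomial of degree $k$. Each $p_i$ becomes a polynomial of degree at most $D$ in $y$. Add the $2W$ polynomials $T_{k_e}(y_e)\pm1$ to the list.

The set $\{|T_k|<1\}$ consists of $k$ disjoint open intervals, each mapped bijectively onto $(-1,1)$. Each witness therefore has $\prod_ek_e$ preimages, and no listed polynomial vanishes at any of them. Two preimages of one witness are separated by a zero of an added polynomial. Preimages of different witnesses differ in the sign of some $p_i$. All these points thus lie in different components, and Warren's theorem gives

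$$
2^m\prod_ek_e\le2\big(11D(m+2W)/W\big)^W .
$$

Take logarithms, divide by $W$, and let $\tau$ approach a minimizer of (1). With $\mu=m/W$, this yields $\mu\le H+\log(\mu+2)+4.5$. Now apply (A.1). $\square$

### A2 Proof of Theorem 1(ii)

Let $q=\lceil\log(N+1)\rceil$. In every hidden layer, designate $4q+1$ *control units* and two *digit units* $b_0,b_1$. Call the remaining units *carriers*. Two carriers $a,a'$ are special, and the others are *ordinary*. Exactly $r$ units in each hidden layer are not ordinary.

The gates are produced by bit extraction with a tent map (compare Telgarsky, 2016; Bartlett et al., 2019).

**Lemma 7.** *There is a $w_\sigma$ with the following property. Let $\mathcal U$ consist of at most one carrier and at most one digit unit of each depth. Then there is $y\in[0,1]^{2q}$ such that, on every input $(1,y,x')$, the active carriers and digit units are exactly those in $\mathcal U$.*

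*Proof.* Give the hidden units of each depth distinct nonzero names in $\{0,1\}^q$. Describe $\mathcal U$ at depth $k$ by a word $\beta_k\in\{0,1\}^{2q}$. Its two halves name the carrier and the digit unit, with zero standing for none.

The map $\phi(s)=4q\min(s,1-s)$ sends each of $I_0=[0,\frac1{4q}]$ and $I_1=[1-\frac1{4q},1]$ onto $[0,1]$. By choosing preimages backwards from the largest depth, we find $y=y_1$ whose coordinatewise iterates $y_{k+1}=\phi(y_k)$ satisfy $y_{k,i}\in I_{\beta_{k,i}}$.

Each hidden layer of depth $k$ has a predecessor of depth $k-1$. Let $w_\sigma$ vanish on its other incoming arcs. Let its control units compute $1$, the values $y_{k,i}$, and the values $(y_{k,i}-\frac12)_+$. This is possible by induction, because $\phi(s)=4q\big(s-2(s-\frac12)_+\big)$ makes $(1,y_k)$ a linear function of the predecessor's outputs.

Give a carrier named $\nu$ the pre-activation $\frac12-\sum_{i\le q}|y_{k,i}-\nu_i|$, which is affine on $[0,1]^{2q}$. It is at least $\frac14$ if $\nu$ is the first half of $\beta_k$, and at most $-\frac14$ otherwise. Treat the digit units in the same way, using the second half. $\square$

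Fix this $w_\sigma$. From now on, all weights in $w$ that touch control units are zero.

**Step 1: removing skip connections.** Suppose that $\mathcal U$ lies in the layers of a path $A_0,\dots,A_K$ from the input to the output. Multiply all weights by $M>0$. The output is a polynomial in $M$ of degree at most $K$. Its coefficient of $M^K$ is the output of the plain network $A_0\to\dots\to A_K$, since any other route through these layers has fewer arcs.

If this coefficient is nonzero, it determines the sign for large $M$. We use finitely many inputs and weight vectors, so one $M$ serves for all of them. It therefore suffices to compute along the chosen path.

**Step 2: the bound $W/8$.** Keep only the input coordinates $x'$, the carriers and the output, and set all other weights to zero. Each layer keeps at least half of its units, so this subnetwork has $W'\ge W/4$ weights. It has at most $W'/2$ hidden units, since each has at least two incoming weights.

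Designate one outgoing weight of every hidden unit and set it to $1$. For each other weight $e$, choose a path of units that starts at an input, passes through $e$, and then follows designated weights. Activate this path by Lemma 7, taking $x'$ to be the basis vector at its start.

Process the undesignated weights in order of the depth of their tails. When $e$ is reached, all other weights on its path are already fixed and nonzero. Choosing $w_e=\pm1$ then gives that path either sign. Hence $V\ge W'/2\ge W/8$.

**Step 3: computing parities of comparisons.** We now make a new choice of $w$. Call a weight *free* if it joins two ordinary carriers. Treat the output unit as a unit $a'$, and fix the other weights on every arc as follows.

| From | To | Weight |
|---|---|---|
| constant input coordinate | $a$ | $1$ |
| carrier | carrier, unless both are ordinary | $1$ |
| carrier | $b_j$ | $j/2$ |
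| digit unit | digit unit | $1/2$ |
| digit unit | $a'$ | $-1$ |

All remaining non-free weights are zero.

Call free weights $e_1,\dots,e_B$ a *$c$-spaced sequence* if there is a path $A_0,\dots,A_K$ from the input to the output on which $e_i$ joins $A_{k_i-1}$ to $A_{k_i}$, where $k_0=0$ and $k_i-k_{i-1}\ge c+3$. Given integers $0\le t_i<2^c$, activate the following units:

- the two endpoints of each $e_i$;
- the unit $a'$ in each hidden layer $A_{k_i+1}$;
- the unit $a$ in every other hidden layer of the path;
- in the layers $A_{k_i-c+1},\dots,A_{k_i}$, the digit units that spell $t_i$ in binary, least significant digit first.

Let $s_0=1$ and $s_i=s_{i-1}(w_{e_i}-t_i2^{-c})$. We claim that the active carrier has value $s_{i-1}$ in $A_{k_{i-1}+1},\dots,A_{k_i-1}$. This holds for $i=1$.

Suppose that it holds for $i$. Each digit $j$ updates the digit value by $z\mapsto(z+js_{i-1})/2$, starting from zero. In $A_{k_i}$, the digit unit therefore holds $s_{i-1}t_i2^{-c}$, while the carrier holds $s_{i-1}w_{e_i}$. The next unit $a'$ computes their difference $s_i$, and the following carriers copy it. This proves the claim and shows that the output is $s_B$.

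If $B_0\le B\le2^c$, set $w_{e_i}=(\theta_i+\frac12)2^{-c}$. The output then has sign $\chi_\theta(t)$, whatever the other free weights are. By Lemma 6, the sequence shatters at least $B(\log B-3\log\log B)$ inputs. Disjoint sequences can be set independently, so their contributions add.

**Step 4: bounding antichains.** Let $\tau$ minimize (1), and put $h_e=\log(1/\Delta_e)$. Write $e\prec e'$ if the head layer of $e$ equals, or has a path to, the tail layer of $e'$. Differentiating (1) in the position of a hidden layer $A$ gives

$$
\sum_{e\text{ into }A}\frac1{\Delta_e}=\sum_{e\text{ out of }A}\frac1{\Delta_e}.
$$

Thus $1/\Delta_e$ is a flow on the multigraph whose nodes are the layers and whose edges are the weights. Decompose it into paths from the input to the output. Since every such path has total length one, the value of the flow is $\sum_e\Delta_e/\Delta_e=W$. A path meets an antichain at most once, so every antichain $\mathcal A$ satisfies

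$$
\sum_{e\in\mathcal A}2^{h_e}\le W. \tag{A.2}
$$

The weights leaving the input form an antichain, as do those entering the output. By (A.2), they contribute at most $2W$ to $\sum_eh_e=WH$. On every other arc, $h_e$ is constant and at least a fraction $(1-r/n)^2$ of the weights are free. Therefore

$$
\sum_{e\text{ free}}h_e\ge(1-r/n)^2WH-2W. \tag{A.3}
$$

**Step 5: grouping the weights.** Cardinal et al. (2010, 2013) showed that greedy partitions approximate the entropy of a partial order. We use a dyadic partition, which also supplies the spacing.

For each integer $c\ge0$, let $E_c$ be the set of free weights with $c\le h_e<c+1$, and let $B_c=\lfloor2^c/(c+3)^4\rfloor$. Discard the classes with $B_c<B_0$. Their values of $c$ are bounded, so this reduces the sum in (A.3) by at most $CW$.

By (A.2) and Dilworth's theorem, each remaining $E_c$ can be partitioned into at most $W2^{-c}$ chains. In each chain, discard the first $c+3$ weights. Cut the rest into consecutive segments of $(c+3)B_c$ weights, and discard an incomplete final segment. Split each segment into its residue classes modulo $c+3$. Since the whole chain lies along one path of layers, each residue class is a $c$-spaced sequence of length $B_c$.

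The number of weights discarded from $E_c$ is at most

$$
W2^{-c}\cdot2(c+3)B_c\le\frac{2W}{(c+3)^3}.
$$

Each has $h_e<c+1$, so over all classes they contribute less than $W$ to (A.3). By Step 3, each retained weight of $E_c$ accounts for at least

$$
\log B_c-3\log\log B_c\ge h_e-C\log(h_e+2)
$$

shattered inputs. Finally, concavity gives $\sum_e\log(h_e+2)\le W\log(H+2)$. Combining these estimates with (A.3) proves the second bound in (ii).

For the last assertions of the theorem, use $V\ge W/8$ when $H$ is below a large constant and the second bound otherwise. $\square$

### A3 Proof of Corollary 2

In (i), the lengths of the successive arcs form a probability vector. Gibbs' inequality shows that (1) is minimized by $\Delta_l=W_l/W$.

In (ii), $W=\Theta(n^2kL)$. Place layer $l$ at $l/(L+1)$. At most $n^2(L+1)$ weights have length $i/(L+1)$ for each $i\le k$, and $\sum_{i\le k}\log(k/i)=O(k)$. Hence $H\le\log(L/k)+O(1)$.

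Conversely, for any positions, each point of $(0,1)$ is spanned by at most $n^2k^2$ weights, so $\sum_e\Delta_e\le n^2k^2$. Jensen's inequality gives $H\ge\log(W/(n^2k^2))\ge\log(L/k)-O(1)$. Both formulas for $V$ now follow from Theorem 1. $\square$

### A4 Proofs of Theorems 4 and 5

In Theorem 4, $W=n^2L+n$ and $H=\log L+O(1)$. If $n>\log^2L$, then $rH/n=O(1)$ and $W=n(n-1)L(1+O(1/n))$, so Theorem 1 gives the result. We may therefore assume $n\le\log^2L$ in both theorems. Put $\kappa=n(n-1)$ for networks and $\kappa=(d-1)(n^2-1)$ for tensor trains.

**Upper bounds.** For networks, subtract $\epsilon$ as in Appendix A1 and perturb the witnesses so that no weight vanishes. Dividing the incoming weights of a hidden unit by a nonzero number and multiplying its outgoing weights by that number preserves $f_w$. Working from the input to the output, we can thus make the first incoming weight of each hidden unit equal to $1$. This leaves $\kappa L+n$ variables.

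For tensor trains, perturb each witness so that all $A_l^1$ are invertible. Successive changes of basis, absorbed at the end into $v$, make all $A_l^1=I$. A further perturbation and positive rescalings make $(A_l^i)_{11}=\pm1$ for $i\ge2$ without changing the signs in question. This leaves $\kappa L+2n$ variables and $2^{(d-1)L}$ choices of these signs.

In either case, let $k=\kappa L+2n$. If $m\ge k$ points are shattered, Warren's theorem gives

$$
2^m\le2^{k+1}\big(11(L+2)m/k\big)^k .
$$

Applying (A.1) with $h=1+\log(L+2)$ gives both upper bounds.

**Switches.** For the lower bounds, write the weight matrices of the network as $P_lP_{l-1}^{-1}$, with $P_0=I$ and each $P_l$ invertible. Take the input $\mathbf e_1$ and the output weights $\mathbf e_1^\top P_L^{-1}$. With diagonal gate matrices $D_l$, the output is

$$
\mathbf e_1^\top(P_L^{-1}D_LP_L)\cdots(P_1^{-1}D_1P_1)\mathbf e_1 .
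$$

For tensor trains, take $u=v=\mathbf e_1$ and $A_l^1=I$. In both models, every layer can now be told to act as the identity.

A *switch* for a matrix $S$ is a run of layers with fixed parameters that can act as either $I$ or $S$. In a tensor train, one layer is a switch for any matrix. In a network, one layer is a switch for any idempotent. By the Erdos–Ballantine theorem, $n$ layers then form a switch for any singular matrix. As $n\ge3$ for networks, both models have switches of length at most $n$ for all matrices of rank at most two.

Let $c=\lceil\log(2nL)\rceil$. Define

$$
S_jz=z_1\mathbf e_1+\tfrac12(z_2+jz_1)\mathbf e_2\quad(j=0,1),\qquad R_{ij}z=z_1\mathbf e_i-z_2\mathbf e_j\quad(i\ne j).
$$

A *loader* consists of $c$ pairs of switches for $S_0,S_1$, followed by switches for all the $R_{ij}$. It can send $\mathbf e_1$ to any vector in

$$
Z=\{\mathbf e_i-t\mathbf e_j : i\ne j,\ t\in2^{-c}\mathbb Z\cap[0,1)\}.
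$$

An *unloader* consists of switches for the transposed matrices in reverse order, followed by a switch for $\mathbf e_1\mathbf e_1^\top$. It can act as $\mathbf e_1z'^\top$ for any $z'\in Z$. Together they use at most $s=n(4c+2n^2)$ layers.

**Storage layers.** A *block* consists of a loader, $p=s\lceil\log L\rceil$ storage layers, and an unloader. Let one storage layer act as a matrix $A$ and the others as $I$. The block can then send $\mathbf e_1$ to $(z'^\top Az)\mathbf e_1$ for any $z,z'\in Z$.

Each storage layer holds $\kappa$ parameters in $(0,\frac1{2n})$. We check that, for any one parameter $\xi$, the scalar $z'^\top Az$ can be made a positive multiple of $\xi-t$.

In a network, let $P$ have unit diagonal, with the parameters as its off-diagonal entries. In the maximum row-sum norm, $\|P-I\|<\frac12$, so $\|P^{-1}-I\|<1$ and $(P^{-1})_{ii}>0$. Opening only gate $i$ gives $A=P^{-1}\mathbf e_i\mathbf e_i^\top P$, and for $j\ne i$,

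$$
\mathbf e_i^\top A(\mathbf e_j-t\mathbf e_i)=(P^{-1})_{ii}(P_{ij}-t).
$$

In a tensor train, give each of the $d-1$ non-identity matrices parameters $\xi_{ij}$ for $(i,j)\ne(1,1)$. Set $\xi_{11}=1$, $A_{i1}=\xi_{i1}$, and $A_{ij}=\xi_{i1}\xi_{ij}$ for $j\ge2$. Then

$$
\mathbf e_i^\top A(\mathbf e_j-t\mathbf e_1)=\xi_{i1}(\xi_{ij}-t)\quad(j\ge2),\qquad(\mathbf e_i-t\mathbf e_1)^\top A\mathbf e_1=\xi_{i1}-t\quad(i\ge2).
$$

**Counting.** Concatenate $B=\lfloor L/(s+p)\rfloor$ blocks, and let any remaining layers act as $I$. Give each parameter a value $(\theta+\frac12)2^{-c}$ with $\theta\in\{0,\dots,B-1\}$. These values lie in $(0,\frac1{2n})$.

Fix one of the $\kappa p$ parameter positions in a block, and read that position in all $B$ blocks. The sign of the output is the function of Lemma 6 for those $B$ parameters, and it does not depend on any others. Different positions therefore contribute independently, and the model shatters at least

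$$
\kappa pB(\log B-3\log\log B)
$$

points. Since $s+p=(\log L)^{O(1)}$ and $s/p\le1/\log L$, we have $pB=L(1-O(1/\log L))$ and $\log B=\log L-O(\log\log L)$. Both lower bounds follow. $\square$
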